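# The Value of Preemption For Jobs with Decaying Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jobs lose value only during service, a partly served job can be set aside without further loss. We ask what this option is worth in the service rate control model of Master and Bambos, in which one server clears a batch of $B$ jobs under a non-decreasing holding cost $h$ and a cost on the service rate. For identical jobs, we show that a preemptive policy improves on the non-preemptive optimum by at most $1-\bar h/h(B)$ times its own expected service cost, where $\bar h$ is the average of $h(1),\dots,h(B)$. This constant is sharp for every $B$ and every non-zero $h$. For non-identical jobs served in the best order, the sharp constant is $1-h(1)/h(B)$. When lost reward is counted as a cost, the worst-case ratio of the non-preemptive optimum to the preemptive optimum lies between $1.25$ and $1.26$. For identical jobs we also give an algebraic condition under which preemption is worthless. The condition is necessary when all service probabilities are less than one.

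## I. Introduction

In many service systems, work that is going badly can be put aside. A perishable item that deteriorates during processing can be returned to cold storage. A packet with a limited number of transmission attempts keeps its remaining attempts while other packets are sent. In both cases the server could turn to a fresh job and come back to the old one when the system is less congested.

Master and Bambos [1] introduced a model for jobs whose value decays only during service. A controller chooses the completion probability in each time slot, balancing service costs against holding costs and lost reward. They showed that the optimal rate is non-decreasing in the backlog. They also gave conditions under which the server "tries harder" or "gives up" as a job decays. Their work on packet streaming [2] adds a fluctuating channel. In both papers a job keeps the server until it completes or is ejected. Related work on jobs that also decay while waiting [3], [4] is likewise non-preemptive.

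For fixed service time distributions, the usefulness of preemption is a classical question [5], [6]. In the M/G/1 queue, non-preemptive service minimizes mean delay exactly when service times are new better than used in expectation (NBUE) [7]. These results do not apply here, because the controller chooses the distribution and adapts it to the backlog. With preemption, each job is a Markov decision process that is frozen while it waits, as in a bandit superprocess [8]. Recent guarantees for superprocesses [9], [10] bound the loss from fixing the actions within each process in advance, while still switching freely between processes. We bound the loss from not switching.

In this paper, we compare the model of [1] with the same model under free preemption. There are no arrivals. We determine the worst-case saving per unit of service cost for every holding cost, both for non-identical jobs (Theorem 2) and for identical jobs (Theorem 3). For example, with identical jobs and $h(b)=b$, a one-third discount on the service cost is always worth at least as much as preemption. No smaller discount suffices for all $B$. We also place the worst-case ratio of total costs, counting lost reward, in $[1.25,1.26]$ (Theorem 4). We do not determine that ratio exactly.

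Several of our tools are borrowed. Giving the weaker server a better resource follows [11], and worst-case ratios for preemption are familiar from deterministic scheduling [12]. We reduce the problem to a single job by a relaxation in the style of Whittle [13], and we compare minimizers as in Topkis [14].

Sec. II defines the two control problems. Sec. III gives two examples in which preemption helps. Sec. IV characterizes when it helps and proves the bounds. Sec. V lists open problems and Sec. VI concludes.

## II. System Model and Optimal Control

There are $B$ jobs, each with initial value $V\in\mathbb Z_{>0}$. In each time slot the controller selects one remaining job and a rate $s$ from a finite set $\mathcal S\subseteq[0,1]$. If the selected job has residual value $v$, it completes with probability $s$ and earns $r(v)>0$. Otherwise its value falls to $v-1$, and it is ejected if this is zero. The other jobs are unchanged.

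A slot that starts with backlog $b$ costs $h(b)+c(s)$. As in [1], the functions $h$, $c$ and $r$ are non-negative and non-decreasing. We assume $h(B)>0$, since otherwise the order of service is irrelevant, and we write $\bar h=\frac1B\sum_{b=1}^Bh(b)$. We also consider *non-identical* jobs, each with its own $V$, $\mathcal S$, $c$ and $r$.

A policy $\pi$ may depend on the whole history. Let $H^\pi$, $C^\pi$ and $R^\pi$ be its expected total holding cost, service cost and reward, and let $\mathcal J^\pi=H^\pi+C^\pi-R^\pi$. A policy is *non-preemptive* if it serves each job it starts until that job leaves. Define

$$\mathcal J=\min_{\pi\text{ non-preemptive}}\mathcal J^\pi,\qquad \mathcal P(\alpha)=\min_{\pi}\{H^\pi+\alpha C^\pi-R^\pi\}.$$

The preemptive optimum is $\mathcal P(1)\le\mathcal J$. The inequality $\mathcal J\le\mathcal P(\alpha)$ says that no policy $\pi$ saves more than $(\alpha-1)C^\pi$. Applied to the service cost $c/\alpha$, it says that dividing the service cost by $\alpha$ is at least as good as allowing preemption.

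Let $f_v(x)$ be the optimal cost of a single job of value $v$ when holding costs $x\ge0$ per slot. Then $f_0=0$ and

$$f_v(x)=x+\min_{s\in\mathcal S}\{c(s)-sr(v)+(1-s)f_{v-1}(x)\}.\tag{1}$$

Equivalently, $f_v(x)=x+f_{v-1}(x)-\psi(r(v)+f_{v-1}(x))$, where

$$\psi(y)=\max_{s\in\mathcal S}\{sy-c(s)\}.$$

The function $\psi$ is convex, and both $\psi(y)$ and $y-\psi(y)$ are non-decreasing. In the notation of [1], $f_v(h(b))=\sigma(b,v)$.

Without preemption, the backlog is constant during each job's service. Hence $\mathcal J=\sum_bf_V(h(b))$ for identical jobs. For non-identical jobs, $\mathcal J$ is the minimum of the corresponding sum over all one-to-one assignments of jobs to backlogs.

## III. Numerical Experiments

Preemption already helps in the first example of [1], where $h(b)=b$, $c(s)=5\ln\frac1{1-s}$, $r(v)=v$, $V=10$ and $\mathcal S=\{0.1,0.5,0.9\}$. Let

$$D(b,v)=\sigma(b,v)-\sigma(b-1,v).$$

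This is the saving from serving a job of value $v$ one position later. Recursion (1) gives the following values.

| $v$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $D(2,v)$ | 1.000 | 1.900 | 2.645 | 2.322 | 2.161 | 2.005 |

If two jobs remain and the one in service has decayed to value 3, then serving the fresh job first saves $D(2,3)-D(2,10)\approx0.64$.

The second example supplies all of our lower bounds. Given $h$, a positive integer $N$ and $\varepsilon\in(0,1)$, let $K=Nh(B)+1$ and

$$V=N+1,\quad \mathcal S=\{0,\varepsilon\},\quad c(s)=Ks,\quad r(V)=K,\quad r(v)=1\ \ (v<V).\tag{2}$$

For $0\le x\le h(B)$, recursion (1) gives $f_v(x)=vx$ for $v\le N$, and $f_V(x)=Wx$ with $W=1+(1-\varepsilon)N$. The server tries each job once and then waits for it to expire. Thus $\mathcal J=WB\bar h$.

Let $\pi_0$ first try every job once at rate $\varepsilon$, and only then let the survivors expire one by one. If $Y\sim\text{Binomial}(B,1-\varepsilon)$ counts the survivors, then

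$$C^{\pi_0}=R^{\pi_0}=B\varepsilon K,\qquad \mathcal J^{\pi_0}\le Bh(B)+N\,\mathbb E\sum_{b=1}^{Y}h(b).\tag{3}$$

For $B=2$, $h(b)=b$, $N=100$ and $\varepsilon=1/2$, the exact costs are $\mathcal J=153$ and $\mathcal J^{\pi_0}=128.5$.

## IV. The Value of Preemption

We study a preemptive policy from the point of view of one job. The only fact we keep about the other jobs is that the backlog never rises.

**Definition 1.** A *flow* is a non-negative array $\xi(v,b,s)$, indexed by $1\le v\le V$, $1\le b\le B$ and $s\in\mathcal S$, such that $\sum_{b,s}\xi(V,b,s)=1$ and

$$\sum_{b\ge n,\,s}\xi(v-1,b,s)\le\sum_{b\ge n,\,s}(1-s)\,\xi(v,b,s)\tag{4}$$

for all $v\ge2$ and all $n$, with equality for $n=1$. Its *exit distribution* is

$$e_b=\sum_s\xi(1,b,s)+\sum_{v\ge2,\,s}s\,\xi(v,b,s).$$

Let $H$, $C$ and $R$ be the sums of $h(b)$, $c(s)$ and $sr(v)$ weighted by $\xi$, and let

$$J=H+C-R,\qquad M=\sum_be_b\,h(b),\qquad F=\sum_be_b\,f_V(h(b)).$$

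All of these quantities are linear in $\xi$.

**Proposition 1.** *For every policy $\pi$ there are flows $\xi^1,\dots,\xi^B$, one for each job, whose values of $H$, $C$ and $R$ sum to $H^\pi$, $C^\pi$ and $R^\pi$. Moreover, $\sum_je_b(\xi^j)=1$ for each $b$, and $\mathcal J\le\sum_jF(\xi^j)$.*

*Proof.* Let $\xi^j(v,b,s)$ be the probability that job $j$ is served at value $v$ with backlog $b$ and rate $s$. A job served at value $v-1$ with backlog at least $n$ has failed at value $v$ with backlog at least $n$. The converse holds for $n=1$. This gives (4).

Exactly one job is served in each slot, so the costs and rewards add up. The number $e_b(\xi^j)$ is the probability that job $j$ leaves in a slot with backlog $b$. On every sample path, these exit backlogs form a one-to-one assignment of jobs to backlogs. Taking expectations gives the last two claims. ∎

We can now say when preemption is worthless. The condition is an analogue of the NBUE property.

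**Theorem 1.** *Suppose the jobs are identical. Then $\mathcal P(1)=\mathcal J$ if*

$$D(b,v)\le D(b,V)\qquad\text{for all }2\le b\le B,\ 1\le v\le V.\tag{5}$$

*If $1\notin\mathcal S$, this condition is also necessary. It holds whenever $v\mapsto r(v)+\sigma(b,v-1)$ is non-increasing for every $b$, which is the "try harder" condition of [1, Theorem 2].*

*Proof.* Let $U(b,v)=\sigma(b,v)-\sigma(b,V)$. Under (5), $U$ is non-increasing in $b$. By (1),

$$U(b,v)\le h(b)+c(s)-sr(v)-s\,\sigma(b,V)+(1-s)U(b,v-1).$$

Multiply by a flow $\xi(v,b,s)$ and sum over $b$ and $s$. For $v\ge2$, (4) shows that the last term contributes at most $\sum_{b,s}\xi(v-1,b,s)U(b,v-1)$. Since $U(b,V)=0$ and $U(b,0)=-\sigma(b,V)$, summing over $v$ gives $F\le J$. Proposition 1 then gives $\mathcal J\le\mathcal P(1)$.

Suppose (5) fails at $(b,v)$ and $1\notin\mathcal S$. An optimal non-preemptive policy reaches this state with positive probability. There, set the job aside, serve a fresh job until it leaves, and then resume. This saves $D(b,v)-D(b,V)>0$.

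For the last claim, write $d=D(b,v-1)$ and $y=r(v)+\sigma(b-1,v-1)$. Then

$$D(b,v)=h(b)-h(b-1)+d-[\psi(y+d)-\psi(y)].$$

For $d\ge0$, the right side is non-decreasing in $d$ and non-increasing in $y$. Since $D(b,1)\ge0=D(b,0)$, induction shows that $D(b,v)$ is non-decreasing in $v$. ∎

We now bound the saving in general. Both $\mathcal J$ and $\mathcal P(\alpha)$ are given by finite backward recursions, so they are continuous in $\alpha$, $h$ and the rates. We may therefore replace $h(b)$ by $h(b)+\tau b$, replace a rate of $1$ by $1-\tau$ at the same cost, and let $\tau\downarrow0$. **In the remaining propositions and upper bound proofs, we assume that $h$ is positive and strictly increasing and that $1\notin\mathcal S$.** The theorems follow without these assumptions.

**Definition 2.** An *itinerary* is a sequence $(b_v,s_v)_{v=1}^V$ of backlogs and rates with $b_1\le\dots\le b_V$. Write

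$$x_v=h(b_v),\qquad q_v=\prod_{i>v}(1-s_i),\qquad p_1=q_1,\qquad p_v=q_vs_v\ \ (v\ge2).$$

We identify the itinerary with the flow that puts mass $q_v$ on each $(v,b_v,s_v)$. A job following it is last served at value $v$ with probability $p_v$, and $\sum_{i\le v}p_i=q_v$ for $v\ge1$.

**Proposition 2.** *Every flow is a convex combination, with positive weights, of itineraries $\xi_1,\dots,\xi_\ell$ such that for each $v$ the pair $(b_v,s_v)$ of $\xi_i$ is lexicographically non-increasing in $i$.*

*Proof.* Consider a non-zero, non-negative array satisfying (4), with equality for $n=1$. Since $1\notin\mathcal S$, it has positive mass at every $v$. Let $(b_v,s_v)$ be the lexicographically largest pair in its support at $v$. Taking $n=b_{v-1}$ in (4) shows that $b_{v-1}\le b_v$, so these pairs form an itinerary.

Subtract the largest multiple of this itinerary that leaves the array non-negative. For $n\le b_{v-1}$, both sides of (4) fall by the same amount. For $n>b_{v-1}$, the left side is zero. So (4) is preserved and the support strictly shrinks. Repeat until nothing is left. The weights sum to the mass at $v=V$, which is one. ∎

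The next proposition uses the decay of the reward. Finishing early never loses reward, so the server can limit the effect of holding costs by putting a floor under its rate.

**Proposition 3.** *Let $k(x)=\max_{0\le v\le V}[f_v(x)-f_v(0)]$. Then $s\,k(x)\le x+c(s)$ for all $x\ge0$ and $s\in\mathcal S$.*

*Proof.* We may assume $s>0$. Let $a=(x+c(s))/s$. We show by induction that $f_v(x)\le f_v(0)+a$, the case $v=0$ being clear.

Costs are non-negative and $r$ is non-decreasing, so $y=r(v)+f_{v-1}(0)\ge0$. Let $u$ attain the minimum in (1) at $x=0$, so that $f_v(0)=f_{v-1}(0)+c(u)-uy$. Using the rate $u'=\max\{s,u\}$ gives

$$\begin{aligned}f_v(x)&\le x+c(u')+f_{v-1}(0)-u'y+(1-u')a\\&\le x+c(s)+c(u)+f_{v-1}(0)-uy+(1-s)a\\&=f_v(0)+a.\qquad∎\end{aligned}$$

**Proposition 4.** *Every itinerary satisfies $F\le J+(1-M/h(B))\,C$.*

*Proof.* Fix $m$, let $x=x_m$, and take $z\in(0,x)$. The indices with $x_v\le z$ are $1,\dots,n$ for some $n\ge0$. Apply (1) with the rates $s_v$, at holding cost $x$ for $v>n$ and at holding cost $0$ for $v\le n$. If $n\ge1$, join the two parts using $f_n(x)\le f_n(0)+k(x)$. This gives

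$$f_V(x)\le C-R+x\sum_{v:\,x_v>z}q_v+k(x)\sum_{v:\,x_v\le z}p_v.$$

Average over $z$ uniform on $(0,x)$. With $\omega_m=\sum_vp_v(1-x_v/x_m)^+$, we obtain

$$f_V(x_m)\le J-\sum_vq_v(x_v-x_m)^++k(x_m)\,\omega_m.$$

Now multiply by $p_m$ and sum. Since $\sum_mp_m(x_v-x_m)^+=x_v\omega_v$,

$$F-J\le\sum_v\omega_v\,[\,p_vk(x_v)-q_vx_v\,].$$

The term $v=1$ vanishes because $\omega_1=0$. For $v\ge2$, Proposition 3 bounds the bracket by $q_vc(s_v)$. Finally, $0\le\omega_v\le\sum_ip_i(1-x_i/h(B))=1-M/h(B)$. ∎

**Theorem 2.** *For non-identical jobs, $\mathcal J\le\mathcal P(\alpha)$ with $\alpha=2-h(1)/h(B)$. For every $B$ and $h$, no smaller $\alpha$ is valid for all sets of jobs.*

*Proof.* Every itinerary has $M\ge h(1)$. By Propositions 2 and 4, every flow satisfies $F\le J+(1-h(1)/h(B))C$. Proposition 1 gives the bound.

For sharpness, take $\varepsilon=1/n$ and $N=n^2$ in (2), so that $W=n^2-n+1$. Let job 1 be as in (2). Give the other jobs the same $\mathcal S$ and $c$, initial value $W$, and reward $1$. Every job then costs $Wx$ at holding cost $x\le h(B)$, so $\mathcal J=WB\bar h$.

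Let $\pi$ try job 1 once, let the other jobs expire one by one, and then let job 1 expire if it remains. Then $C^\pi=R^\pi=\varepsilon K$ and

$$\mathcal J^\pi=h(B)+\varepsilon W[B\bar h-h(B)]+(1-\varepsilon)\big(W[B\bar h-h(1)]+Nh(1)\big).$$

Hence $\mathcal J-\mathcal J^\pi=(\varepsilon W-1)(h(B)-h(1))$. Its ratio to $C^\pi$ tends to $1-h(1)/h(B)$ as $n\to\infty$. ∎

For identical jobs, $M$ averages to $\bar h$. This alone does not improve the bound, because the service cost could be concentrated on itineraries with small $M$. The next proposition shows that this does not happen in a suitable optimal flow.

**Proposition 5.** *Let $\alpha>0$. Among flows with $e_b=1/B$ for all $b$, some minimizer of $H+\alpha C-R$ is a convex combination of itineraries $\xi_1,\dots,\xi_\ell$ for which both $M(\xi_i)$ and $C(\xi_i)$ are non-increasing in $i$.*

*Proof.* The rate used at $v=1$ does not affect the constraints, so we can choose a minimizer $\xi$ that uses a single rate there. Decompose $\xi$ by Proposition 2. By linear programming duality, there are multipliers $\lambda_b$ such that $\xi$ minimizes

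$$L=H+\alpha C-R-\sum_b\lambda_be_b$$

over all flows. By linearity, each $\xi_i$ also minimizes $L$.

*Step 1: $\lambda$ is strictly increasing.* Let $b\ge2$. Since $e_b>0$, some $\xi_i$ uses backlog $b$. Replacing every occurrence of $b$ by $b-1$ gives an itinerary with strictly smaller $H$ and the same $C$ and $R$. If $\lambda_{b-1}\ge\lambda_b$, it would have strictly smaller $L$, which is impossible.

*Step 2: the rates are ordered.* Consider itineraries for a job that starts at value $v\ge1$ and uses backlogs at most $b$. Let $\beta$ be the random exit backlog, and let $w_v(b)$ be the minimum over these itineraries of

$$H+\alpha C-R+\mathbb E[\lambda_b-\lambda_\beta].\tag{6}$$

We claim that $w_v(b-1)<w_v(b)$. Cap the backlogs of a minimizer at $b-1$. This does not increase $H$, and $\lambda_{b-1}-\lambda_{\min\{\beta,b-1\}}\le\lambda_b-\lambda_\beta$. If the minimizer uses $b$, then $H$ strictly falls. Otherwise the last inequality is strict. This proves the claim.

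For any $\xi_i$ and $v\ge2$, the values $v,\dots,1$ contribute

$$q_v\,[\,h(b_v)-\lambda_{b_v}+\alpha c(s_v)-s_vr(v)+(1-s_v)\tilde w\,]$$

to $L$. Here $\tilde w$ is (6), with $b=b_v$, evaluated on the part of $\xi_i$ below $v$. Since $q_v(1-s_v)>0$, optimality forces $\tilde w=w_{v-1}(b_v)$ and

$$s_v\in\operatorname*{argmin}_{s\in\mathcal S}\{\alpha c(s)-s[r(v)+w_{v-1}(b_v)]\}.\tag{7}$$

Let $(b_v,s_v)$ belong to $\xi_i$ and $(b'_v,s'_v)$ to $\xi_{i+1}$, so that $b_v\ge b'_v$. If $b_v=b'_v$, then $s_v\ge s'_v$ by the lexicographic order. If $b_v>b'_v$, adding the two optimality inequalities from (7) gives

$$(s_v-s'_v)\,[w_{v-1}(b_v)-w_{v-1}(b'_v)]\ge0,$$

so again $s_v\ge s'_v$. Also $s_1=s'_1$ by the choice of $\xi$.

*Step 3: $M$ and $C$ are ordered.* Drive both itineraries with the same uniform random variable at each value. The job following $\xi_i$ leaves no later, at a backlog at least as large, and with at least as much reward. Thus $M(\xi_i)\ge M(\xi_{i+1})$ and $R(\xi_i)\ge R(\xi_{i+1})$.

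Let $Z_0=0$ and $Z_v=\alpha c(s_v)-s_vr(v)+(1-s_v)Z_{v-1}$, and define $Z'_v$ from the primed rates. Then $Z_1=Z'_1$. For $v\ge2$ we have $w_{v-1}(b'_v)\ge Z'_{v-1}$, because $\xi_{i+1}$ attains this minimum and the other terms in (6) are non-negative. By (7),

$$\alpha[c(s_v)-c(s'_v)]\ge(s_v-s'_v)[r(v)+Z'_{v-1}].$$

This rearranges to $Z_v-Z'_v\ge(1-s_v)(Z_{v-1}-Z'_{v-1})$, so $Z_V\ge Z'_V$. Since $\alpha C=Z_V+R$, we conclude that $C(\xi_i)\ge C(\xi_{i+1})$. ∎

**Theorem 3.** *For identical jobs, $\mathcal J\le\mathcal P(\alpha)$ with*

$$\alpha=2-\frac{\bar h}{h(B)}.$$

*For every $B$ and $h$, no smaller $\alpha$ is valid for all $V$, $\mathcal S$, $c$ and $r$. In particular, the sharp constant for $h(b)=b$ is $\frac32-\frac1{2B}$.*

*Proof.* Let $\xi=\sum_i\theta_i\xi_i$ be given by Proposition 5. Then $F(\xi)=\mathcal J/B$ and $M(\xi)=\bar h$. Since $M$ and $C$ are similarly ordered, Chebyshev's sum inequality gives

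$$\sum_i\theta_iM(\xi_i)C(\xi_i)\ge\bar h\,C(\xi).$$

Averaging Proposition 4 therefore yields $\mathcal J/B\le H(\xi)+\alpha C(\xi)-R(\xi)$. For any policy $\pi$, the average of the flows in Proposition 1 has $e_b=1/B$. By the minimality of $\xi$, the right side is at most $(H^\pi+\alpha C^\pi-R^\pi)/B$.

For sharpness, use (2) and (3). If $Y<B$, the sum in (3) omits $h(B)$. Hence

$$\mathcal J-\mathcal J^{\pi_0}\ge N\big[h(B)\big(1-(1-\varepsilon)^B\big)-\varepsilon B\bar h\big]-Bh(B).$$

Divide by $C^{\pi_0}=B\varepsilon(Nh(B)+1)$, and let $N\to\infty$ and then $\varepsilon\to0$. The right side tends to $1-\bar h/h(B)$. ∎

We finish by comparing the two optima as a ratio. Since they can be negative, we add the total initial reward $R_0$, which is $Br(V)$ for identical jobs. Then $\mathcal J^\pi+R_0$ is the sum of three non-negative terms: holding cost, service cost and lost reward. We need one elementary inequality.

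**Lemma 1.** *Let $\gamma=0.26$ and $0=G_0<G_1\le\dots\le G_n\le1$. Then*

$$\sum_{i=1}^n\frac{1-G_i}{G_i}\,(G_i-G_{i-1}-\gamma)\le\gamma.$$

*Proof.* Call the terms $u_i$. Deleting a $G_i$ with $u_i\le0$ does not decrease the sum, so assume that all terms are positive. Then all gaps exceed $\gamma$, and $n\le3$. We have $u_1=\gamma+1-G_1-\gamma/G_1\le\gamma+1-2\sqrt\gamma<\gamma$, which settles $n\le1$.

If $n\ge2$, then $G_1<0.74$. With $a=G_{i-1}+\gamma<1$, we have $u_i=1+a-G_i-a/G_i\le(1-\sqrt a)^2$. So the sum is at most $\gamma+\Phi(G_1)$, where

$$\Phi(t)=1-t-\frac\gamma t+\big(1-\sqrt{t+\gamma}\big)^2+\big(1-\sqrt{t+2\gamma}\big)^2.$$

The function $t^3\Phi''(t)=-2\gamma+\frac12t^3[(t+\gamma)^{-3/2}+(t+2\gamma)^{-3/2}]$ is increasing and is negative at $0.74$. Hence $\Phi$ is concave on $(0,0.74]$. Direct evaluation gives $\Phi(0.47)<-0.0019$ and $0<\Phi'(0.47)<0.002$. The tangent at $0.47$ shows that $\Phi<0$ on this interval. ∎

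**Proposition 6.** *Every itinerary satisfies $F+r(V)\le1.26\,(J+r(V))$.*

*Proof.* *Step 1: normalization.* Let $r(0)=0$. Adding $r(V)$ replaces the reward by a charge $d_v=r(v)-r(v-1)\ge0$ for a failure at value $v$.

Let $a=x_1+c(\min\mathcal S)$. Subtract $x_1$ from every $x_v$, subtract $c(\min\mathcal S)$ from $c$, and add $a$ to $d_v$ for $v\ge2$. The number of slots is one more than the number of failures at values $v\ge2$, so both $F+r(V)$ and $J+r(V)$ fall by $a$. Call the new values $\hat F$ and $\hat J$. It suffices to prove $\hat F\le1.26\hat J$, and we use the new data from here on.

Now $x_1=0=\psi(0)$. If $\mathcal S=\{0\}$, then $\hat F=\sum_vd_v\le\hat J$. Otherwise let $\kappa_v$ be the least $y\ge0$ with $\psi(y)=x_v$. Then $0=\kappa_1\le\dots\le\kappa_V$, and $\rho_v=x_v+c(s_v)-s_v\kappa_v$ is non-negative. Set

$$\eta_0=0,\qquad\eta_v=\rho_v+(1-s_v)(d_v+\eta_{v-1}),\qquad\eta=\eta_V.$$

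Since $\kappa_1=0$, we have $\hat J=\eta+\sum_vp_v\kappa_v$.

*Step 2: one holding cost.* Fix $m$. The optimal single-job costs at holding cost $x_m$ satisfy

$$g_0=0,\qquad y_v=d_v+g_{v-1},\qquad g_v=y_v-\psi(y_v)+\psi(\kappa_m).$$

Since $\psi(y)$ and $y-\psi(y)$ are non-decreasing, $g_v\le\max\{y_v,\kappa_m\}$. Let $\Psi(z)=\sum_ip_i(z-\kappa_i)^+$. We will show that

$$\Psi(g_V)\le\Psi(\kappa_m)+\eta.\tag{8}$$

First, $g_v\le\kappa_m+\eta_v$ for $0\le v\le m$. This is clear for $v=0$. For the induction step, let $u=d_v+\eta_{v-1}\ge0$, so that $y_v\le\kappa_m+u$. By convexity of $\psi$,

$$g_v-\kappa_m\le u-[\psi(\kappa_m+u)-\psi(\kappa_m)]\le u-[\psi(\kappa_v+u)-\psi(\kappa_v)]\le\rho_v+(1-s_v)u=\eta_v.$$

Next, for $v\ge m$ let $A_v(z)=\sum_{i\le v}p_i(z-\max\{\kappa_i,\kappa_m\})^+$. We claim that $A_v(g_v)\le q_v\eta_v$. The case $v=m$ follows from the bound just proved.

Let $v>m$. The functions $A_v$ and $A_{v-1}$ vanish up to $\kappa_m$ and agree up to $\kappa_v$. Beyond $\kappa_v$ they have slopes $q_v$ and $q_{v-1}=q_v(1-s_v)$. If $y_v\le\kappa_v$, then $g_v\le\max\{y_v,\kappa_m\}\le\kappa_v$, so $A_v(g_v)\le A_{v-1}(y_v)$. If $y_v>\kappa_v$, then using rate $s_v$ and $x_m\le x_v$ gives

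$$g_v\le\kappa_v+\rho_v+(1-s_v)(y_v-\kappa_v).$$

In both cases,

$$A_v(g_v)\le q_v\rho_v+A_{v-1}(y_v)\le q_v\rho_v+q_{v-1}d_v+A_{v-1}(g_{v-1})\le q_v\eta_v.$$

This proves the claim. Since $A_V(z)=(\Psi(z)-\Psi(\kappa_m))^+$, the case $v=V$ gives (8).

*Step 3: averaging.* Since $p_1>0$ and $\kappa_1=0$, the function $\Psi$ is an increasing bijection of $[0,\infty)$. Let $G(t)=\sum_{i:\,\Psi(\kappa_i)\le t}p_i$. The derivative of $\Psi^{-1}$ is $1/G$ almost everywhere. By (8),

$$\hat F\le\sum_mp_m\Psi^{-1}(\Psi(\kappa_m)+\eta)=\int_0^\infty\frac{1-G(t-\eta)}{G(t)}\,dt,\qquad \hat J=\eta+\int_0^\infty\frac{1-G(t)}{G(t)}\,dt.$$

If $\eta=0$, we are done. Otherwise use $\eta=\int_0^\infty[G(t)-G(t-\eta)]\,dt$ to obtain

$$\hat F-(1+\gamma)\hat J\le\int_0^\infty\frac{1-G(t)}{G(t)}\,[G(t)-G(t-\eta)-\gamma]\,dt-\gamma\eta.$$

For each $t\in(0,\eta)$, apply Lemma 1 to $G_i=G(t+(i-1)\eta)$, which equals one for large $i$. Integrating over $t\in(0,\eta)$ shows that the right side is at most zero. ∎

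**Theorem 4.** *For identical or non-identical jobs,*

$$\mathcal J+R_0\le1.26\,(\mathcal P(1)+R_0).$$

*No constant smaller than $5/4$ is valid for all $B$ and $h$, even for identical jobs with two rates.*

*Proof.* By Proposition 2, the inequality of Proposition 6 extends to all flows. Sum it over the jobs and apply Proposition 1.

For the lower bound, take $B$ even, $h(b)=\mathbb I_{\{b>B/2\}}$ and $\varepsilon=1/2$ in (2). Then $R_0=B(N+1)$ and $\mathcal J\ge BN/4$. By (3),

$$\mathcal P(1)\le B+N\,\mathbb E(Y-B/2)^+\le B+N\sqrt B/2.$$

The resulting lower bound on the ratio tends to $5/4$ as $B,N\to\infty$. ∎

## V. Future Work

Theorem 4 leaves a gap between $1.25$ and $1.26$. We expect that $5/4$ is the true constant, but we have not proved it. The lower bound uses a step holding cost, so the ratio for linear holding costs may be smaller.

It would also be natural to include arrivals. Our proofs rest on (4), which says that the backlog seen by a job never rises. With arrivals, a job can be set aside and resumed at a larger backlog, so a different relaxation would be needed.

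## VI. Conclusion

We have studied the option of setting a job aside when one server clears a batch of jobs whose value decays only during service. The option is worthless for identical jobs that satisfy the "try harder" condition of [1] at every backlog. In general, the worst-case saving per unit of service cost is exactly $1-\bar h/h(B)$ for identical jobs and $1-h(1)/h(B)$ for non-identical jobs served in the best order. When lost reward is counted as a cost, forbidding preemption raises the optimal cost by at most 26%, and there are instances in which the increase approaches 25%.
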